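\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\mb}[1]{\boldsymbol{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\msf}[1]{\mathsf{#1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nul}{\operatorname{null}}
\newcommand{\T}{\mathrm{T}}

\title{Lifting for Blind Deconvolution with Random Masks:\\
A Short Proof of Exact Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the recovery of an image of dimension $L$ and an unknown
bandpass blur from $N$ samples of each of several randomly masked and blurred
copies of the image. Bahmani and Romberg proved that nuclear norm minimization
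succeeds with high probability given about
$\mu\log^{2}L\,\log\frac{Le}{\mu}\,\log\log(N+1)$ masks, $\mu$ being the
coherence of the blur.

We give a short proof of their theorem. It uses a golfing scheme whose residual
is a single vector, and one concentration lemma about a fixed vector. It needs
no near isometry on the tangent space, no bound on the norm of the measurement
operator, and no control of the coherence of the iterates. The proof also shows
that a number of masks of order $\mu\log^{2}L$ is enough.
\end{abstract}

\noindent\textbf{Key words.} blind deconvolution, random masks, nuclear norm
minimization, golfing scheme

\section{Introduction}

An imaging system with an uncalibrated blur has to infer the blur and the scene
from the same data. One blurred picture does not determine the two, but several
pictures can, if the scene is modulated by a different known mask each time.
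The data are then linear in the outer product of the two unknowns, and one can
look for this rank-one matrix by minimizing the nuclear norm. The main theorem
of Bahmani and Romberg \cite[Theorem 2]{BR} says that for random masks this
works at a nearly optimal rate, even when the pictures are subsampled.

\subsection{Contributions}

The proof in \cite{BR} rests on twelve lemmas, which serve four purposes. They
show that the measurement operator is nearly isometric on the tangent space at
the target, and they bound its norm on the whole space. They also bound the
spectral norm of the error in each step of a golfing scheme, and they show that
the rows of the golfing residual stay uniformly small. We keep only the third
of these tasks, for a rank-one residual. Two observations make this possible.

First, each row of the lifted matrix is measured separately, so a golfing step
can be adjusted row by row. One scalar per row cancels \emph{exactly} the part
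of the residual that perturbs the blur. What remains is described by a single
vector in the image domain, whose coherence is irrelevant. The new vector is
obtained by applying the error matrix of the step to a unit vector, so the
spectral norm bound already gives the decay of the residual.

Second, the step works from any starting vector. We run it from every vector of
an orthonormal basis, at the price of a union bound. The largest of the $L$
resulting inequalities absorbs its own remainder term. This replaces both the
near isometry and the bound on the norm of the operator.

The complete argument is in Appendix \ref{app}. The one result it quotes is the
basic inequality of the matrix Laplace transform method. As a by-product, the
factors $\log\frac{Le}{\mu}$ and $\log\log(N+1)$ disappear from the number of
masks.

\subsection{Related work}

The lifted convex program for blind deconvolution comes from Ahmed, Recht, and
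Romberg \cite{ARR}, whose proof is the model for that of \cite{BR}. Tang and
Recht \cite{TR} studied random masks without subsampling. According to the
comparison in \cite{BR}, their mask count has a similar order to the one there.

More recently, Li and Xia \cite{LX} treated noise and general bounded masks,
again without subsampling. Their Theorem 2.1 asks for the same order of masks
as \cite{BR}, and they remark that more refined techniques could lower it. Ling
and Strohmer \cite{LS} analyze a different estimator, based on linear least
squares, when the blur has no zero in its passband. Their result does not
concern the nuclear norm program.

For phase retrieval from coded diffraction patterns, the number of masks has
been reduced from order $\log^{4}L$ \cite{CLS} to $\log^{2}L$ \cite{GKK} and
then to $\log L$ \cite{HL}. The measurement model is different, and those
proofs combine truncated golfing steps with a separate injectivity estimate on
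the tangent space.

Several of our ingredients are borrowed. Shrinking a residual with fresh
batches of measurements is the golfing scheme of Gross \cite{Gross}. The
subgradient inequality that ends the proof is standard \cite{CR,Recht}. Our use
of a whole basis resembles the use of certificates for all sign patterns in
sparse recovery \cite{CT}. Lemma \ref{lem:bernstein} is an uncentered variant
of the matrix Bernstein inequality in \cite[Theorem 6.2]{Tropp}, proved by the
same method. Our contribution is the way the two observations above shorten the
analysis of this problem.

\subsection{Notation}

We write $\mb X^{\T}$, $\mb X^{*}$, and $\overline{\mb X}$ for the transpose,
the adjoint, and the entrywise conjugate, and $\odot$ for the entrywise
product. The symbols $\|\cdot\|$ and $\|\cdot\|_{*}$ stand for the spectral and
nuclear norms, and $\preceq$ for the semidefinite order. The $\mb e_{l}$ are
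the standard basis vectors, and $\mb D_{\mb c}$ is the diagonal matrix with
diagonal $\mb c$. The $N\times L$ matrix $\mb F_{N}$ consists of the first $N$
rows of the unitary $L$-point DFT matrix. Logarithms are natural unless a base
is shown. Throughout, $L\geq2$ and $1\leq N\leq L$.

\section{Problem setup}

We use the model of \cite{BR}. An image $\mb x\in\C^{L}$ is multiplied by masks
$\mb\phi_{1},\dotsc,\mb\phi_{K}\in\{\pm1\}^{L}$, which form the columns of
$\mb\Phi$. Each masked image is circularly convolved with a bandpass kernel
$\mb h=L^{-1/2}\mb F_{N}^{*}\widehat{\mb h}$, where
$\widehat{\mb h}\in\C^{N}$. A matrix $\mb G$ then selects $N$ equally spaced
samples. The data are
\[
\mb G\mb F_{N}^{*}\mb D_{\widehat{\mb h}}\mb F_{N}\mb D_{\mb x}\mb\Phi
=\mb G\mb F_{N}^{*}\bigl(\mb F_{N}\odot(\widehat{\mb h}\mb x^{\T})\bigr)\mb\Phi .
\]
Up to scale, $\mb G\mb F_{N}^{*}$ is a Vandermonde matrix with distinct nodes,
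so it is invertible. Knowing the data thus amounts to knowing
$\mc A(\widehat{\mb h}\mb x^{\T})$, where
\[
\mc A(\mb X):=\sqrt{\frac{L}{K}}\,(\mb F_{N}\odot\mb X)\,\mb\Phi,
\qquad\mb X\in\C^{N\times L}.
\]
We fix the scaling by $\|\widehat{\mb h}\|_{2}=\|\mb x\|_{2}=1$. The coherence
of the blur is then
\[
\mu:=L\|\widehat{\mb h}\|_{\infty}^{2},
\qquad\text{and}\qquad 1\leq L/N\leq\mu\leq L .
\]

\section{Main result}\label{sec:main}

The estimator is the convex program
\begin{equation}\label{eq:program}
\min_{\mb X\in\C^{N\times L}}\ \|\mb X\|_{*}
\quad\text{subject to}\quad
\mc A(\mb X)=\mc A(\widehat{\mb h}\mb x^{\T}).
\end{equation}

\begin{thm}\label{thm:main}
Fix $\beta>0$ and unit vectors $\widehat{\mb h}\in\C^{N}$ and $\mb x\in\C^{L}$.
Suppose that the entries of $\mb\Phi$ are independent uniform signs and that
\begin{equation}\label{eq:K}
K\geq10^{4}(\beta+6)\,\mu\log^{2}L .
\end{equation}
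Then, with probability at least $1-L^{-\beta}$, the only minimizer of
\eqref{eq:program} is $\widehat{\mb h}\mb x^{\T}$.
\end{thm}

\begin{rem}
Theorem 2 of \cite{BR} asserts the same conclusion, with probability
$1-O(NL^{-\beta})$, when
\[
K\geq c_{\beta}\,\mu\log^{2}L\,\log\frac{Le}{\mu}\,\log\log(N+1).
\]
We have $\log\frac{Le}{\mu}\geq1$, and $\log\log(N+1)\geq\log\log3>0$ for
$N\geq2$. That theorem therefore follows from Theorem \ref{thm:main} with
$c_{\beta}=10^{4}(\beta+6)/\log\log3$. For $N=1$ the double logarithm is
negative and has to be read as a positive constant; Theorem \ref{thm:main}
covers this case too.
\end{rem}

\begin{rem}
The proof uses only that $\mb F_{N}$ has orthonormal rows and entries of
modulus $L^{-1/2}$. It applies unchanged if $\mc A$ is defined with any $N$
rows of a one- or two-dimensional DFT matrix. We have not optimized the
constants.
\end{rem}

\section{Conclusions}

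Exact recovery in random mask imaging follows from concentration for one fixed
vector at a time, once the golfing step is corrected row by row and started
from every vector of a basis. One logarithm in \eqref{eq:K} counts the steps,
and the other pays for concentration within a step. We do not claim that both
are necessary. It would be interesting to see whether batches of decreasing
size, as in \cite{HL}, remove one of them.

\appendix

\section{Proof of the result in Section \ref{sec:main}}\label{app}

\subsection{Tools from probability theory}

We quote the following standard consequence of Lieb's concavity theorem. All
random matrices to which it is applied take finitely many values.

\begin{prop}[{\cite[Lemma 3.4]{Tropp}}]\label{prop:laplace}
Independent random Hermitian matrices $\mb X_{k}$ of the same size, finite in
number, satisfy
\[
\E\tr\exp\Bigl(\sum_{k}\mb X_{k}\Bigr)
\leq\tr\exp\Bigl(\sum_{k}\log\E e^{\mb X_{k}}\Bigr).
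\]
\end{prop}

\subsection{Proof of Theorem \ref{thm:main}}

Put $\mb u=\widehat{\mb h}$ and $\mb v=\overline{\mb x}$, so that the target is
$\mb u\mb v^{*}$. For $\mb Z\in\C^{N\times L}$ write
\[
\mb Z_{\perp}:=(\mb I-\mb u\mb u^{*})\mb Z(\mb I-\mb v\mb v^{*}).
\]
For a mask $\mb\phi$, let $\mb a_{l}(\mb\phi)\in\C^{L}$ be the $l$-th column of
$\sqrt{L}\,\mb D_{\mb\phi}\mb F_{N}^{\T}$. The $(l,k)$ entry of $\mc A(\mb Z)$
is then $K^{-1/2}\mb e_{l}^{*}\mb Z\mb a_{l}(\mb\phi_{k})$. A \emph{batch} is a
set $\msf K\subseteq\{1,\dotsc,K\}$ of $m$ indices, and it defines the matrices
\[
\mb S_{l}:=\frac{1}{m}\sum_{k\in\msf K}
\mb a_{l}(\mb\phi_{k})\mb a_{l}(\mb\phi_{k})^{*},\qquad l=1,\dotsc,N.
\]
All that we need to know about the nullspace is that, for every batch,
\begin{equation}\label{eq:null}
\mb e_{l}^{*}\mb Z\mb S_{l}=\mb 0
\qquad\text{for all }\mb Z\in\nul(\mc A)\text{ and all }l.
\end{equation}

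\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $P=\lceil\log_{2}L\rceil$ and $m=\lceil3072(\beta+6)\mu\log L\rceil$. Since
$P\leq3\log L$ and $m\leq3073(\beta+6)\mu\log L$, condition \eqref{eq:K} leaves
room for $P$ disjoint batches. By Lemma \ref{lem:step} below, except with
probability $8L\cdot L^{-\beta-6}$, a batch turns a fixed vector $\mb w$ into a
vector $\mb w'$ such that, for all $\mb Z\in\nul(\mc A)$,
\begin{equation}\label{eq:step}
\|\mb w'\|_{2}\leq\tfrac14\|\mb w\|_{2}
\quad\text{and}\quad
|\mb u^{*}\mb Z\mb w|\leq|\mb u^{*}\mb Z\mb w'|
+\tfrac14\|\mb w\|_{2}\|\mb Z_{\perp}\|_{*}.
\end{equation}

Fix an orthonormal basis $\mb b_{1}=\mb v,\mb b_{2},\dotsc,\mb b_{L}$ of
$\C^{L}$. Starting from each $\mb b_{j}$, apply the lemma with the $P$ batches
in turn, stopping if a step fails. The input of a step depends only on the
earlier batches, so the lemma applies conditionally on them. There are at most
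$LP\leq L^{2}$ steps, and all of them succeed except with probability
$8L^{3}L^{-\beta-6}\leq L^{-\beta}$. Assume from now on that they do.

Let $\mb Z\in\nul(\mc A)$ and put $\gamma=\max_{j}|\mb u^{*}\mb Z\mb b_{j}|$, so
that $\|\mb Z^{*}\mb u\|_{2}\leq\sqrt{L}\,\gamma$. After $p$ steps the current
vector has norm at most $4^{-p}$. Chaining \eqref{eq:step} gives, for every $j$,
\[
|\mb u^{*}\mb Z\mb b_{j}|
\leq4^{-P}\sqrt{L}\,\gamma+\sum_{p=1}^{P}4^{-p}\|\mb Z_{\perp}\|_{*}
\leq\tfrac12\gamma+\tfrac13\|\mb Z_{\perp}\|_{*}.
\]
Taking the maximum over $j$, we obtain
\begin{equation}\label{eq:nsp}
|\mb u^{*}\mb Z\mb v|\leq\gamma\leq\tfrac23\|\mb Z_{\perp}\|_{*}.
\end{equation}

Suppose first that $\mb Z_{\perp}\neq\mb 0$. Form $\mb W$ by replacing the
nonzero singular values of $\mb Z_{\perp}$ with ones. Then
$\mb W=\mb W_{\perp}$, so $\|\mb u\mb v^{*}+\mb W\|=1$ and
$\tr(\mb W^{*}\mb Z)=\|\mb Z_{\perp}\|_{*}$. By duality and \eqref{eq:nsp},
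\[
\|\mb u\mb v^{*}+\mb Z\|_{*}
\geq\Re\tr\bigl((\mb u\mb v^{*}+\mb W)^{*}(\mb u\mb v^{*}+\mb Z)\bigr)
=1+\Re(\mb u^{*}\mb Z\mb v)+\|\mb Z_{\perp}\|_{*}>1=\|\mb u\mb v^{*}\|_{*}.
\]
Suppose instead that $\mb Z_{\perp}=\mb 0$. Then \eqref{eq:nsp} gives
$\gamma=0$, that is, $\mb u^{*}\mb Z=\mb 0$, and hence
$\mb Z=\mb Z\mb v\mb v^{*}$. Now \eqref{eq:null} for the first batch yields
$(\mb e_{l}^{*}\mb Z\mb v)(\mb v^{*}\mb S_{l}\mb v)=0$ for all $l$. The second
factor is positive by Lemma \ref{lem:step}, so $\mb Z=\mb 0$. Thus every
feasible matrix other than $\mb u\mb v^{*}$ has a strictly larger nuclear norm.
\end{proof}

\subsubsection{One golfing step}

Given a batch and a vector $\mb w\in\C^{L}$, define the $L\times N$ matrix
\[
\mb\Delta(\mb w):=\bigl[\,(\mb I-\mb S_{1})\mb w\ \ \cdots\ \
(\mb I-\mb S_{N})\mb w\,\bigr].
\]

\begin{lem}\label{lem:step}
Fix $\mb w\in\C^{L}$ and a batch of size $m$. There are a vector $\mb w'$ and
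an event of probability at least $1-8Le^{-m/(3072\mu)}$, both depending on
$\mb\Phi$ only through the masks of the batch, such that on this event
\eqref{eq:step} holds for all $\mb Z\in\nul(\mc A)$, and
$\mb v^{*}\mb S_{l}\mb v>0$ for all $l$.
\end{lem}

\begin{proof}
Let $\varepsilon=1/(8\sqrt{\mu})\leq1/8$. Take the event on which the bounds
\eqref{eq:conc} of Lemma \ref{lem:conc} below hold for both $\mb w$ and
$\mb v$. It has the stated probability, and off it we set $\mb w'=\mb 0$. On it
$\mb v^{*}\mb S_{l}\mb v\geq1-\varepsilon>0$, so we can define
\[
c_{l}:=\frac{\mb v^{*}(\mb I-\mb S_{l})\mb w}{\mb v^{*}\mb S_{l}\mb v},
\qquad
\mb r_{l}:=\mb w-\mb S_{l}(\mb w+c_{l}\mb v),
\qquad
\mb E:=[\,\mb r_{1}\ \cdots\ \mb r_{N}\,]\,\mb D_{\overline{\mb u}},
\]
and we have
$|c_{l}|\leq\frac{\varepsilon}{1-\varepsilon}\|\mb w\|_{2}\leq\|\mb w\|_{2}$.
The scalar $c_{l}$ is chosen to make $\mb v^{*}\mb r_{l}=0$. Applying
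$\mb I-\mb v\mb v^{*}$ to the identity
$\mb r_{l}=(\mb I-\mb S_{l})\mb w+c_{l}(\mb I-\mb S_{l})\mb v-c_{l}\mb v$
therefore gives
\[
\mb E=(\mb I-\mb v\mb v^{*})
\bigl(\mb\Delta(\mb w)+\mb\Delta(\mb v)\mb D_{\mb c}\bigr)\mb D_{\overline{\mb u}},
\qquad
\|\mb E\|\leq2\varepsilon\sqrt{L}\,\|\mb w\|_{2}\|\mb u\|_{\infty}
=\tfrac14\|\mb w\|_{2}.
\]
Set $\mb w':=\mb E\mb u$. Then $\|\mb w'\|_{2}\leq\frac14\|\mb w\|_{2}$, and
$\mb E=\mb w'\mb u^{*}+(\mb I-\mb v\mb v^{*})\mb E(\mb I-\mb u\mb u^{*})$
because $\mb v^{*}\mb E=\mb 0$. For $\mb Z\in\nul(\mc A)$, \eqref{eq:null}
gives $\mb e_{l}^{*}\mb Z\mb w=\mb e_{l}^{*}\mb Z\mb r_{l}$. Multiplying by
$\overline{u}_{l}$ and summing over $l$, we get
\[
\mb u^{*}\mb Z\mb w=\tr(\mb Z\mb E)
=\mb u^{*}\mb Z\mb w'+\tr(\mb Z_{\perp}\mb E).
\]
Since $|\tr(\mb Z_{\perp}\mb E)|\leq\|\mb E\|\,\|\mb Z_{\perp}\|_{*}$, this
proves \eqref{eq:step}.
\end{proof}

\subsubsection{Concentration for a fixed vector}

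The next lemma is the only place where the distribution of a mask is used. The
blur does not appear in it.

\begin{lem}\label{lem:conc}
Fix $\mb w\in\C^{L}$, $0<\varepsilon\leq1$, and a batch of size $m$. With
probability at least $1-4Le^{-m\varepsilon^{2}/48}$,
\begin{equation}\label{eq:conc}
\|\mb\Delta(\mb w)\|\leq\varepsilon\sqrt{L}\,\|\mb w\|_{2}
\qquad\text{and}\qquad
\max_{l}|\mb v^{*}(\mb I-\mb S_{l})\mb w|\leq\varepsilon\|\mb w\|_{2}.
\end{equation}
\end{lem}

\begin{proof}
We may assume that $\|\mb w\|_{2}=1$. Let $\mb\phi$ be a random mask and write
$\mb a_{l}=\mb a_{l}(\mb\phi)$. The entries of $\mb a_{l}$ are independent signs
times fixed numbers of modulus one. Hence $\E\,\mb a_{l}\mb a_{l}^{*}=\mb I$,
and every unit vector $\mb y$ obeys Khintchine's inequality
$\E|\mb a_{l}^{*}\mb y|^{2n}\leq(2n-1)!!$. (Expand the power, then replace the
coefficients by their moduli and the signs by standard Gaussians; neither
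replacement lowers the mean.) With $\xi_{l}:=\mb a_{l}^{*}\mb w$, H\"older's
inequality now gives
\begin{equation}\label{eq:moments}
\E\bigl[|\xi_{l}|^{2q}|\mb a_{l}^{*}\mb y|^{2r}\bigr]
\leq(2q+2r-1)!!\leq(4q)!!=4^{q}(2q)!
\end{equation}
for all integers $q\geq1$ and $0\leq r\leq q$.

The matrix $\mb U=L^{-1/2}[\,\mb a_{1}\ \cdots\ \mb a_{N}\,]
=\mb D_{\mb\phi}\mb F_{N}^{\T}$ has orthonormal columns. Thus
$\mb B:=\mb U\mb D_{\mb\xi}$ satisfies
\[
(\mb B^{*}\mb B)^{q}=\sum_{l=1}^{N}|\xi_{l}|^{2q}\mb e_{l}\mb e_{l}^{*},
\qquad
(\mb B\mb B^{*})^{q}=\frac1L\sum_{l=1}^{N}|\xi_{l}|^{2q}\mb a_{l}\mb a_{l}^{*}.
\]
By \eqref{eq:moments} with $r=0$ and $r=1$, and because $N\leq L$, the matrix
$\mb B$ meets the hypothesis of Lemma \ref{lem:bernstein} below. Its $l$-th
column is $L^{-1/2}\mb a_{l}\mb a_{l}^{*}\mb w$, so its mean minus its average
over the batch is $L^{-1/2}\mb\Delta(\mb w)$.

By \eqref{eq:moments} with $r=q$ and $\mb y=\mb v$, each $1\times1$ matrix
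$\mb v^{*}\mb a_{l}\mb a_{l}^{*}\mb w$ meets the same hypothesis. Its mean
minus its average is $\mb v^{*}(\mb I-\mb S_{l})\mb w$. A union bound over
these $N+1$ applications of Lemma \ref{lem:bernstein} finishes the proof, since
$(L+N)+2N\leq4L$.
\end{proof}

\subsection{Supplementary lemma}

For completeness we derive the form of Bernstein's inequality used above.

\begin{lem}\label{lem:bernstein}
Let $\mb B$ be a random $d_{1}\times d_{2}$ matrix such that
$\E[(\mb B\mb B^{*})^{q}]$ and $\E[(\mb B^{*}\mb B)^{q}]$ have spectral norm at
most $4^{q}(2q)!$ for every integer $q\geq1$. If $\mb B_{1},\dotsc,\mb B_{m}$
are independent copies of $\mb B$ and $0<\varepsilon\leq1$, then
\[
\mathbb P\Bigl\{\Bigl\|\frac1m\sum_{k=1}^{m}\mb B_{k}-\E\mb B\Bigr\|
>\varepsilon\Bigr\}\leq(d_{1}+d_{2})\,e^{-m\varepsilon^{2}/48}.
\]
\end{lem}

\begin{proof}
Let $\mb H=\left[\begin{smallmatrix}\mb 0&\mb B\\ \mb B^{*}&\mb 0
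\end{smallmatrix}\right]$, define $\mb H_{k}$ likewise, and put
$\theta=\varepsilon/24$. The matrix $\mb H^{2q}$ is block diagonal with blocks
$(\mb B\mb B^{*})^{q}$ and $(\mb B^{*}\mb B)^{q}$. The scalar inequalities
$\log t\leq t-1$ and $e^{s}-1\leq s+2(\cosh s-1)$ therefore give
\[
\log\E e^{\theta\mb H}\preceq\E e^{\theta\mb H}-\mb I
\preceq\theta\,\E\mb H+2\sum_{q\geq1}(4\theta^{2})^{q}\mb I
\preceq\theta\,\E\mb H+12\theta^{2}\mb I .
\]
Apply Proposition \ref{prop:laplace} to $\theta\mb H_{1},\dotsc,\theta\mb H_{m}$
together with the constant matrix $-m\theta\,\E\mb H$. As $\tr\exp$ is
monotone, the sum $\mb Y=\sum_{k}(\mb H_{k}-\E\mb H)$ satisfies
$\E\tr e^{\theta\mb Y}\leq(d_{1}+d_{2})e^{12m\theta^{2}}$. The largest
eigenvalue of $\mb Y$ is $\|\sum_{k}(\mb B_{k}-\E\mb B)\|$. By Markov's
inequality, the probability in question is at most
$(d_{1}+d_{2})e^{12m\theta^{2}-m\theta\varepsilon}
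=(d_{1}+d_{2})e^{-m\varepsilon^{2}/48}$.
\end{proof}

\end{document}
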